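# Prediction in a heteroscedastic model with unknown error density: minimax rates and the optimal choice of the error levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $J$ independent samples of size $n$ from the variables $X+\sigma_j\varepsilon$. The levels $\sigma_j$ are known and lie in a fixed compact subinterval of $(0,\infty)$. The distributions of $X$ and $\varepsilon$ are unknown, and no individual is measured twice. The goal is to estimate the best predictor $E(X\mid X+\sigma_j\varepsilon)$ under mean absolute loss. We assume that $X$ and $\varepsilon$ have exponential moments and that the first $s$ derivatives of the error density are finite measures. The characteristic functions may have zeros. We determine the minimax risk, up to logarithmic factors, for every fixed $J$ and every configuration of levels, which may depend on $n$. For two levels at distance $\delta\le1$ it is $\delta^s+\min\{1,(\delta\sqrt n)^{-1}\}$. Thus two fixed levels admit no algebraic rate, while two levels which approach each other suitably do. The best rate with $J$ levels is $n^{-s_J/(2s_J+1)}$, where $s_J=s(1-2^{-\lfloor\log_2J\rfloor})$, and it is attained by a configuration of Cantor type. About $\log n$ levels match the worst-case rate for a known error density. For supersmooth errors, two close levels give a nearly parametric rate.

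**AMS subject classifications:** Primary 62G05; secondary 62C12, 62C20, 62K05.

**Keywords and phrases:** Deconvolution, empirical Bayes, measurement errors, minimax convergence rates, optimal design.

## 1. Introduction, model and applications

The classical methods for data with additive measurement error require the error density to be known; see Carroll and Hall (1988) and Fan (1991). Meister, Stadtmüller and Wagner (2010) showed that heteroscedasticity can replace this knowledge. Under tail conditions, two samples whose errors differ by a known scaling factor identify the target density. The price is high. They proved that the rates are logarithmic even for ordinary smooth errors, for which a known error density gives algebraic rates. Algebraic rates were recovered by Wagner (2009) under polynomial lower bounds on both characteristic functions.

The present paper asks whether heteroscedasticity can replace knowledge of the error density when the goal is to recover the individual values of the latent variable. It turns out that it can, at algebraic rates and without lower bounds on characteristic functions. However, the error levels have to be close to each other, and their arrangement determines the rate.

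We observe
$$Y_{j,k}=X_{j,k}+\sigma_j\varepsilon_{j,k},\qquad j=1,\dots,J,\quad k=1,\dots,n. \tag{1.1}$$
All variables on the right are independent. The $X_{j,k}$ have an unknown distribution $F$, and the $\varepsilon_{j,k}$ have an unknown density $g$. The levels $\sigma_j\in[1,b]$ are known, where $b\ge2$ is fixed. They may depend on $n$, and some may coincide. For $J=2$ this is, after rescaling, the model of Meister, Stadtmüller and Wagner (2010) with their parameter $m$ equal to one.

Write $f^{[\alpha]}=\alpha^{-1}f(\cdot/\alpha)$, and put
$$p_j(y)=\int g^{[\sigma_j]}(y-x)\,F(dx),\qquad q_j(y)=\int x\,g^{[\sigma_j]}(y-x)\,F(dx).$$
The best mean square predictor of $X$ from $Y=X+\sigma_j\varepsilon$ is $\mu_j(Y)$, where $\mu_j=q_j/p_j$ and $0/0=0$. We assess an estimator $\hat\mu_j$ by
$$R_j(\hat\mu_j;F,g)=E\int|\hat\mu_j(y)-\mu_j(y)|\,p_j(y)\,dy. \tag{1.2}$$
This is the mean distance, for a new individual, between our prediction and that of an oracle who knows $F$ and $g$. Individuals in the sample are covered by leaving out one observation per level.

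The function $\mu_j$ is the basis of regression calibration (Carroll et al. (2006)) and of empirical Bayes estimation (Robbins (1956)). Model (1.1) applies when an instrument can be run at several known precisions, assigned independently of the individuals, while the shape of its error distribution is unknown. The levels can then be chosen, and we will determine how to choose them.

For known normal errors, $\mu_j$ can be estimated at a nearly parametric rate; see Jiang and Zhang (2009), Polyanskiy and Wu (2021) and Chen and Wu (2026). Torres (2026) studies representations of $\mu_j$ for other known error distributions. For unknown errors, Ignatiadis et al. (2021) use replicated measurements of each individual.

Model (1.1) is also a regression on $\sigma_j$ with independent random coefficients, as in Beran and Hall (1992). If $\sigma$ varies over an interval, then, under regularity conditions and in obvious notation,
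$$q_\sigma(y)=y\,p_\sigma(y)+\sigma\frac{\partial}{\partial\sigma}P(X+\sigma\varepsilon\le y). \tag{1.3}$$
This is a case of an identity of Hoderlein and Mammen (2007). The work closest to our question is Gaillac (2024), on posterior means in random coefficient models. He proposes a minimum distance method, and also a direct, rate-optimal method which requires continuous regressors. With finitely many levels the derivative in (1.3) is not available. To our knowledge, the minimax risk for finitely many levels has not been determined before.

The paper is organized as follows. Section 2 defines the function classes and the estimator. Section 3 gives matching upper and lower bounds and solves the design problem. The proofs are in Section 4.

## 2. Methodology

Fix $L\ge1$. The class $\mathcal F$ consists of all distributions $F$ with
$$\int e^{|x|/L}F(dx)\le2.$$
The target need not have a density. For an integer $s\ge1$, the class $\mathcal G_s$ consists of the densities $g$ of distributions in $\mathcal F$ whose distributional derivatives are finite measures with
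$$\|g^{(k)}\|_{TV}\le(Lk)^{Lk},\qquad k=1,\dots,s. \tag{2.1}$$
For finite $s$ the form of the constants is immaterial. It is chosen so that $\mathcal G_\infty=\bigcap_s\mathcal G_s$ is a class of supersmooth densities. For large $L$, the uniform density belongs to $\mathcal G_1$, the Laplace and triangular densities belong to $\mathcal G_2$, and the normal and logistic densities belong to $\mathcal G_\infty$. We assume neither symmetry nor centering.

We denote Fourier transforms by the superscript $ft$. The $j$th sample has the characteristic function $\Phi_j(t)=F^{ft}(t)g^{ft}(\sigma_jt)$, and
$$q_j^{ft}(t)=-i\,(F^{ft})'(t)\,g^{ft}(\sigma_jt).$$
For two levels with ratio $\omega=\sigma_i/\sigma_j$ we have
$$\frac{F^{ft}(\omega t)}{F^{ft}(t)}=\frac{\Phi_j(\omega t)}{\Phi_i(t)} \tag{2.2}$$
whenever $\Phi_i(t)\ne0$. Meister, Stadtmüller and Wagner (2010) iterate this identity down to the origin. A similar product appears in Belomestny (2003). The iteration becomes unstable if $F^{ft}$ is very small somewhere between $0$ and $t$.

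For prediction we need only the logarithmic derivative of $F^{ft}$ at $t$. If $|t|\,|\omega-1|$ is small, about $\log n$ iterations of (2.2) in each direction stay close to $t$. They give the ratios $F^{ft}(\omega^kt)/F^{ft}(t)$, to which a differentiation formula of high order can be applied. So two levels yield much more than a difference quotient in (1.3). Lemma 4.1 shows that zeros cost only logarithmic factors in this argument.

It therefore suffices to fit the characteristic functions of the data. Put
$$\lambda=\log n,\qquad \eta_n=\lambda/\sqrt n,\qquad \hat\Phi_j(t)=\frac1n\sum_{k=1}^n e^{itY_{j,k}}.$$
For each $r$, fix a sequence in $\mathcal F\times\mathcal G_r$ which is dense for locally uniform convergence of the two Fourier transforms. We say that $(\tilde F,\tilde g)$ *fits* if
$$\max_j\sup_{|t|\le3n}\big|\tilde F^{ft}(t)\tilde g^{ft}(\sigma_jt)-\hat\Phi_j(t)\big|\le2\eta_n .$$
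Take the largest $r\le\lceil\lambda\rceil$ for which the $r$th sequence contains a fitting pair, and select the first such pair. Let $\tilde\mu_j$ be its best predictor. Our estimator is
$$\hat\mu_j=\max\{-\lambda^3,\min\{\lambda^3,\tilde\mu_j\}\}. \tag{2.3}$$
If no pair fits, we put $\hat\mu_j=0$. The estimator depends on $L$ but not on $s$. It serves to establish the rates, and we make no claim about its efficient computation.

## 3. Asymptotic properties

We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for all sufficiently large $n$, and $x\approx y$ if $x\lesssim y$ and $y\lesssim x$. The constant $C$ and the threshold for $n$ may depend on $s$, $L$ and $b$. In statements where $J$ is fixed, they may also depend on $J$. They never depend on the levels.

The levels enter the risk only through
$$d_j(T)=\max\big\{|\sigma_i-\sigma_j|:\ 1\le i\le J,\ |\sigma_i-\sigma_j|\le1/T\big\}.$$
This is the distance from $\sigma_j$ to its farthest neighbour within the range $1/T$, and it is zero if there is none. With $1/0=\infty$, define
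$$\psi_{n,j}=\sup_{T\ge1}\ \min\Big\{T^{-s},\ \frac1{d_j(T)\sqrt{nT}}\Big\}. \tag{3.1}$$
Since $d_j(T)\le1/T$, we always have $\psi_{n,j}\ge n^{-s/(2s+1)}$.

### 3.1. Convergence rates – upper bounds

**Theorem 3.1.** *Consider model (1.1) with $J\le n$ and arbitrary levels in $[1,b]$. For each $j$, the estimator (2.3) satisfies the following.*

*(a) For every integer $s\ge1$,*
$$\sup_{F\in\mathcal F,\,g\in\mathcal G_s}R_j(\hat\mu_j;F,g)\lesssim\psi_{n,j}.$$

*(b) For supersmooth errors,*
$$\sup_{F\in\mathcal F,\,g\in\mathcal G_\infty}R_j(\hat\mu_j;F,g)\lesssim\frac1{d_j(\lambda^{L+7})\sqrt n}.$$

By part (b), two levels at distance $(\log n)^{-L-7}$ give the rate $n^{-1/2}$, up to logarithmic factors, uniformly over the nonparametric class $\mathcal F\times\mathcal G_\infty$. This is the exponent available for known normal errors.

### 3.2. Convergence rates – lower bounds

Let $\mathcal R_{n,j}$ be the minimax value of the risk (1.2) over $\mathcal F\times\mathcal G_s$, where the infimum is over all estimators based on the $J$ samples.

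**Theorem 3.2.** *Fix integers $J,s\ge1$, and let $L$ be sufficiently large. For all levels in $[1,b]$ and all $j$, we have $\psi_{n,j}\lesssim\mathcal R_{n,j}$. Consequently,*
$$\mathcal R_{n,j}\approx\psi_{n,j}.$$

For two levels at distance $\delta\in(0,1]$, evaluating (3.1) gives
$$\mathcal R_{n,j}\approx\delta^s+\min\Big\{1,\frac1{\delta\sqrt n}\Big\}. \tag{3.2}$$
The second term says that some heteroscedasticity is needed. The first says that too much is harmful, even if we only want to predict at the less noisy level. For any fixed set of levels, $\psi_{n,j}$ is bounded away from zero, so no algebraic rate is possible. In contrast, $\delta=n^{-1/(2s+2)}$ gives the rate $n^{-s/(2s+2)}$.

The next result provides a benchmark in which the error density is known.

**Proposition 3.3.** *Let $L$ be sufficiently large, depending on $s$ and $b$. Let $g_s\in\mathcal G_s$ be the density of the sum of $s$ independent uniform variables on $[0,1]$. There is $c=c(s,b)>0$ such that, for large $n$, all $J$, all levels and all $j$, every estimator $\check\mu_j$ satisfies*
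$$\sup_{F\in\mathcal F}R_j(\check\mu_j;F,g_s)\ge c\,(nJ)^{-s/(2s+1)}.$$

### 3.3. Optimal choice of the levels

For $J\ge2$ put
$$k=\lfloor\log_2J\rfloor,\qquad s_J=s(1-2^{-k}),\qquad \Lambda=n^{1/(2s_J+1)},\qquad \delta_i=\Lambda^{-(1-2^{-i})}.$$
Consider the $2^k$ levels
$$1+\frac1k\sum_{i=1}^ke_i\delta_i,\qquad (e_1,\dots,e_k)\in\{0,1\}^k, \tag{3.3}$$
and repeat any of them to reach the total $J$. For fixed $J$ and large $n$ they form pairs, pairs of pairs, and so on, as in the construction of a Cantor set.

**Theorem 3.4.** *Let $s\ge1$ be an integer, and let $L$ be sufficiently large.*

*(a) For every fixed $J\ge2$,*
$$\inf_{\sigma_1,\dots,\sigma_J\in[1,b]}\ \max_j\ \mathcal R_{n,j}\approx n^{-s_J/(2s_J+1)},$$
*and the levels (3.3) attain this rate.*

*(b) If $J$ is the power of two in $[\log n,2\log n)$, the levels (3.3) give $\max_j\mathcal R_{n,j}\approx n^{-s/(2s+1)}$.*

The exponent improves exactly when $J$ reaches a power of two. For $s=2$ it equals $1/3$ with two or three levels, $3/8$ with four to seven levels, and $7/18$ with eight to fifteen levels. Its limit is the exponent $2/5$ of Proposition 3.3. A fixed number of equally spaced levels never improves on the exponent for two levels: for spacing $\delta\le1$, (3.1) is at least $\max\{\delta^s,\min\{1,(J\delta\sqrt n)^{-1}\}\}$.

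We have not optimized the logarithmic factors. The exact exponents refer to the loss (1.2) and to equal sample sizes. The excess mean squared prediction error $E(\hat\mu_j(Y)-\mu_j(Y))^2$ is at least $R_j^2$ for every estimator, and it is at most $4\lambda^3R_j+O(1/n)$ for (2.3). Hence, for fixed $J$, the same configurations admit algebraic rates under squared loss. We do not determine the exponent for that loss.

## 4. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants which may change from line to line. Let $w$ be the probability density proportional to $\exp\{-1/(1-4x^2)\}$ on $(-1/2,1/2)$. It satisfies $|w^{(k)}|\le C^{k+1}k^{2k}$ for all $k$. If a function $\varphi$ supported on $[-1,1]$ satisfies such bounds, then repeated integration by parts gives
$$\Big|\int\varphi(x)e^{itx}dx\Big|\le C\exp(-c|t|^{1/2}). \tag{4.1}$$

We use two standard tools for the lower bounds.

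*Packing.* A set containing at least half of $\{-1,1\}^M$ has a subset of size at least $e^{M/8}/2$ whose elements differ pairwise in at least $M/4$ coordinates. This follows by greedy selection, since a Hamming ball of radius $M/4$ contains a proportion at most $e^{-M/8}$ of the cube.

*Fano's lemma* (Tsybakov (2009), Theorem 2.5). Suppose that $M'+1\ge3$ parameters are $2\Delta$-separated in a semi-distance, and that the Kullback–Leibler divergences between the corresponding laws are at most $(\log M')/16$. Then every estimator has maximal expected error at least $c\Delta$, with an absolute constant $c$.

The upper bounds rest on the following stability lemma. Analyticity and polynomial approximation have been used for deconvolution with unknown errors by, among others, Gassiat, Le Corff and Lehéricy (2022). Here we apply them only near a single frequency, and we do not extrapolate from the origin.

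**Lemma 4.1.** *There are $c,C>0$, depending only on $L$ and $b$, with the following property. Let $F,\tilde F$ and the distributions with densities $g,\tilde g$ belong to $\mathcal F$. Let $\sigma,\sigma'\in[1,b]$, $d=|\sigma-\sigma'|>0$ and $t_0\in\mathbb R$. Let $N\ge1$ be an integer, and suppose that*
$$\eta\ge16L\,2^{-N},\qquad(1+|t_0|)\,d\le cN^{-5}.$$
*If*
$$|F^{ft}(t)g^{ft}(\tau t)-\tilde F^{ft}(t)\tilde g^{ft}(\tau t)|\le\eta\qquad\text{for }|t-t_0|\le1,\ \tau\in\{\sigma,\sigma'\},$$
*then*
$$|(F^{ft})'(t_0)g^{ft}(\sigma t_0)-(\tilde F^{ft})'(t_0)\tilde g^{ft}(\sigma t_0)|\le\frac{CN^5\eta}{(1+|t_0|)\,d}.$$

*Proof.* Put $a=F^{ft}$, $B=g^{ft}(\sigma\,\cdot)$ and $\omega=\sigma'/\sigma$, so that $d/b\le|\log\omega|\le d$. Define
$$A(t)=a(t)B(t),\qquad A_+(t)=a(t)B(\omega t),$$
and mark the corresponding functions for $(\tilde F,\tilde g)$ by a tilde. We must bound $H=a'B-\tilde a'\tilde B$ at $t_0$.

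Let $\ell=1/(4bL)$. On the complex disc of radius $4\ell$ about $t_0$, the functions $a,B,\tilde a,\tilde B$ are analytic and bounded by $2$. By Cauchy's estimate, $|H|\le16L$ there. On $[t_0-2\ell,t_0+2\ell]$, the Taylor polynomials of degree $N$ therefore approximate the first four functions within $\eta/8$, and $H$ within $\eta$.

Let $I=[t_0-\ell,t_0+\ell]$ and $\rho=\ell/(40N^3)$. Call $t\in I$ *regular* if it has distance at least $\rho$ from zero and from all complex roots of the first four Taylor polynomials. Polynomials which vanish identically are ignored. The points of $I$ which are not regular have measure at most $10N\rho=\ell/(4N^2)$.

Fix a regular $t$. If the constant $c$ in the hypothesis is small enough, then
$$|\omega^zt-t|\le6Nd(1+|t_0|)\le\rho/(8N)\qquad\text{for complex }|z|\le3N. \tag{4.2}$$
Factorizing any of the four polynomials $P$ gives
$$|P(\omega^kt)-P(t)|\le\{(1+1/(8N))^N-1\}|P(t)|\le|P(t)|/4$$
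for integers $|k|\le N$. Hence
$$|f(\omega^kt)-f(t)|\le|f(t)|/4+\eta,\qquad f\in\{a,B,\tilde a,\tilde B\},\quad|k|\le N. \tag{4.3}$$

Define $\Gamma(z)=a(\omega^zt)B(t)-\tilde a(\omega^zt)\tilde B(t)$. We claim that
$$|\Gamma(k)|\le CN\eta\qquad\text{for all integers }|k|\le N. \tag{4.4}$$

Suppose first that $|A(t)|\le32N\eta$. By (4.3), $|a(\omega^kt)B(t)|\le\frac54|A(t)|+\eta$. The same inequality holds with tildes, and $|\tilde A(t)|\le|A(t)|+\eta$. This gives (4.4).

Suppose next that $|A(t)|>32N\eta$. Then $|a(t)|$ and $|B(t)|$ exceed $4\eta$. By (4.3), the ratios $|a(\omega^kt)/a(t)|$ and $|B(\omega^kt)/B(t)|$ lie in $[1/2,3/2]$. For $0\le k\le N$, iteration of (2.2) gives
$$a(\omega^kt)B(t)=A(t)\prod_{i=0}^{k-1}\frac{A(\omega^{i+1}t)}{A_+(\omega^it)},\qquad
a(\omega^{-k}t)B(t)=A(t)\prod_{i=1}^{k}\frac{A_+(\omega^{-i}t)}{A(\omega^{1-i}t)}.$$
Each right side involves at most $2N+1$ values of $A$ and $A_+$, all of modulus at least $|A(t)|/4$. Replacing one of them by its tilde version causes a relative error of at most $4\eta/|A(t)|\le1/(8N)$. In particular, the tilde versions do not vanish, and the same identities hold for them. The total relative error is at most $CN\eta/|A(t)|$. The left sides have modulus at most $\frac32|A(t)|$, so (4.4) follows again.

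Differentiating the Lagrange interpolation formula with nodes $-N,\dots,N$ at zero yields
$$\Gamma'(0)=\sum_{0<|k|\le N}\frac{(-1)^{k+1}(N!)^2}{k\,(N-k)!\,(N+k)!}\,\Gamma(k)+r,\qquad
|r|\le\frac{2(N!)^2}{(2N+1)!}\sup_{[-N,N]}|\Gamma^{(2N+1)}|.$$
The coefficients have modulus at most one. By (4.2), $\Gamma$ is analytic and bounded by $4$ on $|z|\le3N$. Cauchy's estimate gives $|r|\le8(N!)^2(2N)^{-2N-1}\le\eta$. Thus $|\Gamma'(0)|\le CN^2\eta$.

Now $\Gamma'(0)=t\,H(t)\log\omega$, and $|t|\ge\rho(1+|t_0|)/3$ for regular $t$. Therefore
$$|H(t)|\le\frac{CN^5\eta}{(1+|t_0|)\,d}\qquad\text{at every regular point.} \tag{4.5}$$

Finally, let $Q$ be the Taylor polynomial of $H$. Markov's inequality states that $\sup_I|Q'|\le N^2\ell^{-1}\sup_I|Q|$; see DeVore and Lorentz (1993), Chapter 4. So $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of length $\ell/(2N^2)$. This subinterval contains a regular point $t$. Hence $|H(t_0)|\le2|H(t)|+3\eta$, and (4.5) completes the proof. $\square$

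*Proof of Theorem 3.1.* Let $\mathcal E$ be the event that $|\hat\Phi_j(t)-\Phi_j(t)|\le\eta_n$ for all $j$ and $|t|\le3n$. Except with exponentially small probability, all observations are bounded by $n$, so that $\hat\Phi_j-\Phi_j$ is $2n$-Lipschitz. Hoeffding's inequality on a grid of mesh $n^{-2}$ then gives $P(\mathcal E^c)\le C/n$. The contribution of $\mathcal E^c$ to the risk is $\lesssim1/n$.

On $\mathcal E$, a fitting pair exists for $r=\min\{s,\lceil\lambda\rceil\}$. Since the classes are nested, the selected pair belongs to $\mathcal F\times\mathcal G_r$. Its characteristic functions differ from the $\Phi_j$ by at most $\eta=3\eta_n$ on $[-3n,3n]$.

Put $D_0=p_j-\tilde p_j$ and $D_1=q_j-\tilde q_j$. Let $\bar\mu_j$ be $\mu_j$ truncated at $\pm\lambda^3$. Then
$$|\hat\mu_j-\bar\mu_j|\,p_j\le|D_1|+\lambda^3|D_0|. \tag{4.6}$$
Indeed, if $|\tilde\mu_j|\le\lambda^3$, use $(\mu_j-\tilde\mu_j)p_j=D_1-\tilde\mu_jD_0$. If $\tilde\mu_j>\lambda^3$, use $(\lambda^3-\mu_j)p_j\le\lambda^3D_0-D_1$. The remaining case is symmetric. Moreover, $\int|\mu_j-\bar\mu_j|p_j\le E(|X|-\lambda^3)_+\le1/n$. It thus suffices to bound $\|D\|_1$ for $D\in\{D_0,D_1\}$.

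Define $\kappa$ by $\kappa^{ft}=1_{[-3/2,3/2]}*w$, and put $\kappa_T=T\kappa(T\,\cdot)$. Let $T^*$ be the power of two in $(n/2,n]$. We decompose
$$D=\sum_{T=1,2,4,\dots,T^*}D^T+(D-\kappa_{T^*}*D),$$
where $D^1=\kappa*D$ and $D^T=(\kappa_T-\kappa_{T/2})*D$ for $T\ge2$. By (2.1), $\|D^{(k)}\|_{TV}\le2L(Lk)^{Lk}$ for $1\le k\le r$. The case $k=1$ shows that the last term has $L_1$-norm at most $C/n$. We bound each of the other terms in two ways.

For $T\ge2$, the Fourier transform of $D^T$ is supported on $T/2\le|t|\le2T$. On that set, division by $-it$ agrees with convolution with a function of $L_1$-norm $C/T$. Applying this $r$ times gives
$$\|D^T\|_1\le C\{C(Lr)^L/T\}^r. \tag{4.7}$$
Also $\|D^1\|_1\le C$.

For the second bound, suppose that some level has distance $d\in(0,\lambda^{-6}/T]$ from $\sigma_j$. On the support of the Fourier transform of $D^T$ we have $T/2\le1+|t|\le3T$. So Lemma 4.1 applies there with $N=\lceil\lambda\rceil$, and it gives $|D_1^{ft}(t)|\lesssim(Td\sqrt n)^{-1}$. The same bound holds for $D_0$, because $Td\le1$. By Parseval's identity, $\|D^T\|_2\lesssim(d\sqrt{nT})^{-1}$.

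The exponential moment conditions give $\int_{|y|>\lambda^3}|D|\le1/n$, and (4.1) gives $|\kappa(x)|\le C\exp(-c|x|^{1/2})$. Hence $\int_{|y|>2\lambda^3}|D^T|\le C/n$. By the Cauchy–Schwarz inequality on the remaining interval,
$$\|D^T\|_1\lesssim\frac1{d\sqrt{nT}}. \tag{4.8}$$

For part (a) we have $r=s$. Take $T'=\lambda^6T$ and $d=d_j(T')$. Combining (4.7) and (4.8), or using only the first bound if $d=0$, we obtain
$$\|D^T\|_1\lesssim\min\Big\{(T')^{-s},\frac1{d_j(T')\sqrt{nT'}}\Big\}\le\psi_{n,j}.$$
There are $O(\lambda)$ terms and $\psi_{n,j}\ge1/n$, so (a) follows.

For part (b) we have $r=\lceil\lambda\rceil$, and we may assume $d_j(\lambda^{L+7})>0$. If $T>\lambda^{L+1}$, the bound (4.7) is at most $1/n$. If $T\le\lambda^{L+1}$, we use (4.8) with $d=d_j(\lambda^{L+7})$. Summation gives (b). $\square$

*Proof of Theorem 3.2.* Meister, Stadtmüller and Wagner (2010) obtain their lower bound by exchanging a factor between the target and the error in one isolated frequency band. We make such exchanges independently in many narrow bands. The bands are placed along a Bohr set (see Tao and Vu (2006)), so that distant levels do not see the exchanges.

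Fix $j$ and $T_1\in[1,n]$, and put $d=d_j(T_1)$. Values $T_1>n$ do not affect (3.1). It suffices to prove, uniformly in $T_1$, that
$$\min\{T_1^{-s},(d\sqrt{nT_1})^{-1}\}\lesssim\mathcal R_{n,j}. \tag{4.9}$$
Let $\alpha_i=\sigma_i/\sigma_j$ and $\beta_i=1/\alpha_i-1$. Call level $i$ *far* if $|\sigma_i-\sigma_j|>1/T_1$, and *near* otherwise. Far levels satisfy $|\beta_i|\ge1/(bT_1)$, and near levels satisfy $|\alpha_i-1|\le d$.

*Step 1: the frequencies.* Put $W=\lambda^3$, $K=\lceil\lambda T_1\rceil$ and $\gamma=1/(16J)$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. Choose $T\in[8bKW,16bKW]$ such that
$$\langle\beta_iT/W\rangle\ge2\gamma\qquad\text{for every far }i.$$
This is possible because $\beta_iT/W$ runs through an interval of length at least one, so each condition excludes a proportion at most $8\gamma$ of the values of $T$.

For integers $l$ define
$$t_l=T+Wl,\qquad c_l=(1-|l|/K)_+\prod_{i\text{ far}}\big(1-\langle\beta_il\rangle/\gamma\big)_+.$$
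If $c_l\ne0$ and $i$ is far, then for every integer $l'$,
$$|t_l/\alpha_i-t_{l'}|=W\,|l-l'+\beta_il+\beta_iT/W|\ge\gamma W. \tag{4.10}$$
Moreover, $t_l/\alpha_i\ge7KW$ for all $i$ and $|l|<K$.

Each factor of $c_l$ is an even positive definite sequence, because a triangular function has nonnegative Fourier transform. Therefore
$$P(x)=\sum_lc_le^{iWlx}$$
is even and nonnegative. It has mean one over its period $2\pi/W$.

Let $\mathcal B$ be the set of integers $|l|\le K/2$ with $\langle\beta_il\rangle\le\gamma/2$ for all far $i$. Then $c_l\ge2^{-J}$ on $\mathcal B$. Also $M=|\mathcal B|\ge cK$. To see this, sort $0,\dots,\lfloor K/2\rfloor$ into at most $(32J)^J$ boxes according to the fractional parts of the $\beta_il$, and take differences within the fullest box.

*Step 2: the competing distributions.* By Hoeffding's inequality on a grid of mesh $n^{-4}$, at least half of the vectors $\theta\in\{-1,1\}^{\mathcal B}$ satisfy
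$$\Big|\sum_{l\in\mathcal B}\theta_l\cos(t_lx)\Big|\le\lambda\sqrt K,\qquad
\Big|\sum_{l\in\mathcal B}\theta_lc_l\sin(t_lx)\Big|\le\lambda\sqrt K,\qquad|x|\le1. \tag{4.11}$$
Among them we choose a set $\Theta$ with $\log|\Theta|\ge cK$ whose elements differ pairwise in at least $M/4$ coordinates. Put
$$\zeta=\frac{T^{-s}}\lambda,\qquad\xi=\frac1\lambda\min\Big\{1,\frac{\sqrt K}{\zeta Td\sqrt n}\Big\},$$
and define
$$u(x)=w(x)P(x)\sin(Tx)=w(x)\sum_lc_l\sin(t_lx),\qquad
v_\theta(x)=\frac\xi{\sqrt K}\,x\,w(x)\sum_{l\in\mathcal B}\theta_l\cos(t_lx).$$
Both functions are odd, and $|u|\le wP$ and $|v_\theta|\le w$.

Bernstein's inequality (DeVore and Lorentz (1993), Chapter 4) bounds the mean of $|P^{(k)}|$ over a period by $(KW)^k$. Together with the orthogonality of the functions $e^{iWlx}$, it gives
$$\|u^{(k)}\|_1\le CT^k,\qquad\|v_\theta^{(k)}\|_1\le\|v_\theta^{(k)}\|_2\le CT^k\xi,\qquad0\le k\le s. \tag{4.12}$$

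Let $Z=\int w(1+P)\in[1,C]$ and $f_0=w(1+P)/Z$. Let $g_0$ be the logistic density. Cauchy's estimate gives $|g_0^{(k)}|\le2\,k!\,g_0$. Under $\theta$, let $X$ and $\sigma_j\varepsilon$ have the densities
$$f_\theta=f_0+(u+v_\theta)/Z,\qquad g_\theta=g_0+\zeta(u-v_\theta).$$
Both integrate to one, and $f_\theta\ge0$. The perturbation of $g_0$ is supported on $[-1/2,1/2]$ and bounded by $C\zeta K=o(1)$, so $g_0/2\le g_\theta\le2g_0$. By (4.12), its derivatives up to order $s$ have $L_1$-norm $O(1/\lambda)$. Thus the resulting pairs belong to $\mathcal F\times\mathcal G_s$ when $L$ and $n$ are large.

*Step 3: the laws of the data.* At level $i$, with $\alpha=\alpha_i$, the data have the density $p_{\theta,i}=f_\theta*g_\theta^{[\alpha]}\ge c\,g_0^{[\alpha]}$. The part of it which depends on $\theta$ is
$$Z^{-1}v_\theta*g_0^{[\alpha]}-\zeta f_0*v_\theta^{[\alpha]}+\zeta Z^{-1}V_\theta(\alpha), \tag{4.13}$$
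where
$$V_\theta(\alpha)=v_\theta*u^{[\alpha]}-u*v_\theta^{[\alpha]}-v_\theta*v_\theta^{[\alpha]}.$$

Call a function *negligible* if it is bounded by $C\exp(-c\lambda^{3/2})\,g_0^{[\alpha]}$. This factor is smaller than every power of $1/n$. Each convolution in (4.13) is a sum of $O(K^2)$ integrals of the form (4.1), whose frequencies are sums or differences of the frequencies of the two factors. In the first convolution, the amplitude and its derivatives carry a factor $g_0^{[\alpha]}(y)$. The others vanish outside $[-b,b]$, and $g_0^{[\alpha]}\ge c$ on that interval. Hence the terms with frequency at least $\gamma W$ in modulus have a negligible sum. This has three consequences.

- The first two terms of (4.13) are negligible at every level. Indeed, $f_0$ has frequencies at most $KW$, while $t_l$ and $t_l/\alpha$ are at least $7KW$.
- At a far level, $V_\theta(\alpha)$ is negligible by (4.10).
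- Up to a negligible term, $V_\theta(1)=-v_\theta*v_\theta$ does not depend on $\theta$. Only the terms with $l=l'$ remain, and $\theta_l^2=1$.

For the near levels, note that $\partial_\alpha f^{[\alpha]}=-\alpha^{-1}((xf)')^{[\alpha]}$. Young's inequality and (4.12) give
$$\|V_\theta(\alpha)-V_\theta(1)\|_2\le\|v_\theta\|_2\|u^{[\alpha]}-u\|_1+(\|u\|_1+\|v_\theta\|_1)\|v_\theta^{[\alpha]}-v_\theta\|_2\le CTd\,\xi.$$
We bound Kullback–Leibler divergences by $\chi^2$-divergences. For any two elements of $\Theta$, the divergence between the laws of all the data is then at most
$$CJn(\zeta Td\,\xi)^2+o(1)\le CK/\lambda^2+o(1)=o(\log|\Theta|). \tag{4.14}$$

*Step 4: the predictors.* At level $j$, the numerator of the predictor is $q_\theta=(xf_\theta)*g_\theta$. By the same frequency argument, it equals
$$\zeta Z^{-1}\{(xv_\theta)*u-(xu)*v_\theta\}$$
up to negligible terms and terms independent of $\theta$. Here, too, only the terms with $l=l'$ remain. Thus, up to a negligible function,
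$$q_\theta-q_{\theta'}=\frac{\zeta\xi}{2Z\sqrt K}\,\Omega\,S,$$
where $S(y)=\sum_{l\in\mathcal B}(\theta_l-\theta_l')c_l\sin(t_ly)$ and
$$\Omega(y)=\big[(x^2w)*w-(xw)*(xw)\big](y)=\frac12\int(2x-y)^2w(x)w(y-x)\,dx.$$
The function $\Omega$ is nonnegative, nonzero and supported on $[-1,1]$, and it satisfies (4.1). For distinct $\theta,\theta'\in\Theta$ it follows that
$$\int\Omega S^2=\frac12\Big(\int\Omega\Big)\sum_{l\in\mathcal B}(\theta_l-\theta'_l)^2c_l^2+o(1)\ge cK.$$
By (4.11), $|S|\le2\lambda\sqrt K$ on $[-1,1]$. Hence $\int\Omega|S|\ge c\sqrt K/\lambda$.

The predictors $\mu_\theta=q_\theta/p_{\theta,j}$ satisfy
$$(\mu_\theta-\mu_{\theta'})p_{\theta,j}=q_\theta-q_{\theta'}-\mu_{\theta'}(p_{\theta,j}-p_{\theta',j}).$$
The last term is negligible by Step 3, since $|\mu_{\theta'}|\le1/2$. On $[-1,1]$ we have $c\le p_{\theta,j}\le C$. Also $\zeta\xi/\lambda\ge n^{-s-1}$, so negligible terms can be absorbed. We conclude that
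$$\int_{-1}^1|\mu_\theta-\mu_{\theta'}|\ge c\,\zeta\xi/\lambda .$$
By (4.14) and Fano's lemma,
$$\mathcal R_{n,j}\ge\frac{c\,\zeta\xi}\lambda=\frac c{\lambda^2}\min\Big\{\frac{T^{-s}}\lambda,\frac{\sqrt K}{Td\sqrt n}\Big\}.$$
Since $T\approx K\approx T_1$, this proves (4.9). The matching upper bound is Theorem 3.1(a). $\square$

*Proof of Proposition 3.3.* Let $K=\lceil(nJ)^{1/(2s+1)}\rceil$. For $\theta\in\{-1,1\}^K$ put
$$U_\theta(x)=\sum_{l=1}^K\theta_l\,w(Kx-l+1/2),$$
which is supported on $[0,1]$. Let $f_0$ be the uniform density on $[-bs,bs+1]$, with height $c_0$. For a small constant $\iota>0$, the functions
$$f_\theta=f_0+\iota K^{-s-1}U_\theta^{(s+1)}$$
are densities of distributions in $\mathcal F$. At a level $\sigma$, the data have the density
$$p_\theta(y)=(f_0*g_s^{[\sigma]})(y)+\iota\sigma^{-s}K^{-s-1}\sum_{k=0}^s(-1)^k\binom sk U_\theta'(y-k\sigma).$$
The second term is $O(\iota K^{-s})$ and is supported on $[0,bs+1]$, where the first term equals $c_0$. So the divergences between the laws of all the data are at most $CnJ\iota^2K^{-2s}\le C\iota^2K$.

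On $[0,1]$ only the term $k=0$ contributes, and $y\,g_s^{[\sigma]}(y)=s\sigma^{-s}y^s/s!$. Hence $e_\theta(y)=y-\mu_\theta(y)$ satisfies
$$e_\theta\,p_\theta=c_0\sigma s/2+\iota s\sigma^{-s}K^{-s-1}U_\theta\qquad\text{on }[0,1].$$
In particular, $e_\theta=\sigma s/2+o(1)$ uniformly there. With $U=U_\theta-U_{\theta'}$ we obtain
$$(e_\theta-e_{\theta'})p_\theta=\iota\sigma^{-s}K^{-s-1}(sU-e_{\theta'}U').$$
If $\theta$ and $\theta'$ differ in at least $K/4$ coordinates, then $\|U'\|_1\ge cK$, while $\|U\|_1\le C$. Thus $\int_0^1|\mu_\theta-\mu_{\theta'}|\ge c\iota K^{-s}$. For small $\iota$, the packing bound and Fano's lemma give the assertion. $\square$

*Proof of Theorem 3.4.* Put $\varrho=n^{-s_J/(2s_J+1)}$. The definitions give
$$\delta_0=1,\qquad\delta_k^s=\varrho,\qquad\frac{\sqrt{\delta_i}}{\delta_{i+1}\sqrt n}=\sqrt{\frac\Lambda n}=\varrho\quad(i\ge0). \tag{4.15}$$

In the configuration (3.3), every level has a neighbour at distance $\delta_i/k$ for each $i=1,\dots,k$. If $1/\delta_{i-1}\le T\le1/\delta_i$, then $d_j(T)\ge\delta_i/k$, and (4.15) gives $(d_j(T)\sqrt{nT})^{-1}\le k\varrho$. If $T>1/\delta_k$, then $T^{-s}\le\varrho$. Hence $\psi_{n,j}\le k\varrho$ for every $j$, and Theorem 3.1 gives the upper bound in (a).

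In (b) we have $s-s_J\le s/\log n$, so that $\varrho\le Cn^{-s/(2s+1)}$. The same argument gives the upper bound, and Proposition 3.3 gives the lower bound.

It remains to prove the lower bound in (a). Suppose that some configuration has $\psi_{n,j}<\varrho/(2k+2)$ for all $j$. Take $T=1/\delta_i$ in (3.1), where $0\le i\le k$. Since $\delta_i^s\ge\varrho$, the second entry of the minimum must be less than $\varrho/(2k+2)$. By (4.15), every level then has a neighbour whose distance lies in
$$\big((2k+2)\,\delta_{i+1},\ \delta_i\big]. \tag{4.16}$$

Put $r_i=\delta_i+\dots+\delta_k\le(k+1)\delta_i$ and $r_{k+1}=0$. We claim that the closed interval of radius $r_i$ about any level contains at least $2^{k+1-i}$ distinct levels. This is clear for $i=k+1$. Assume it for $i+1$, and take a level together with its neighbour from (4.16). The intervals of radius $r_{i+1}$ about these two levels are disjoint, and both lie within distance $r_i$ of the first level. This proves the claim for $i$.

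The case $i=0$ gives $J\ge2^{k+1}$, which contradicts the definition of $k$. Thus every configuration has $\max_j\psi_{n,j}\ge\varrho/(2k+2)$, and Theorem 3.2 completes the proof. $\square$

## References

BELOMESTNY, D. (2003). Rates of convergence for constrained deconvolution problem. *Preprint*, arXiv:math/0306237.

BERAN, R. AND HALL, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20**, 1970–1984.

CARROLL, R.J. AND HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

CARROLL, R.J., RUPPERT, D., STEFANSKI, L.A. AND CRAINICEANU, C.M. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman & Hall/CRC, Boca Raton.

CHEN, J. AND WU, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. *Preprint*, arXiv:2605.02070.

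DEVORE, R.A. AND LORENTZ, G.G. (1993). *Constructive Approximation*. Springer, Berlin.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

GAILLAC, C. (2024). Predicting unobserved individual-level causal effects. *Working paper*, University of Oxford.

GASSIAT, É., LE CORFF, S. AND LEHÉRICY, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

HODERLEIN, S. AND MAMMEN, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* **75**, 1513–1518.

IGNATIADIS, N., SAHA, S., SUN, D.L. AND MURALIDHARAN, O. (2021). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. arXiv:1911.05970.

JIANG, W. AND ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

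MEISTER, A., STADTMÜLLER, U. AND WAGNER, C. (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electron. J. Stat.* **4**, 36–57.

POLYANSKIY, Y. AND WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. *Preprint*, arXiv:2109.03943.

ROBBINS, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

TAO, T. AND VU, V. (2006). *Additive Combinatorics*. Cambridge University Press, Cambridge.

TORRES, S. (2026). Tweedie calculus. *Preprint*, arXiv:2604.14486.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WAGNER, C. (2009). *Deconvolution problems in density estimation*. Dissertation, University of Ulm.
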